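\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\title[Group Testing with Very Small Error]{The Number of Tests in Group Testing with Very Small Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Identifying most sets of $t$ defective items among $N$ takes on the order of $t\log N$ non-adaptive tests, while identifying all of them takes at least on the order of $t^2\log N/\log t$. We study the range in between, where a fraction $\epsilon$ of the defective sets may be missed. Throughout, $2\le t\le\sqrt N$. We show that the optimal number of tests is $\Theta(t\ln(N/\epsilon))$ whenever $N^{-t/\ln t}\le\epsilon\le1/2$. For superpolynomially small error we also find the constant. If $\ln N\ll\ln(1/\epsilon)\ll t\ln N/\ln t$, the smallest almost disjunct matrix has $(1+o(1))\,t\ln(1/\epsilon)/(\ln2)^2$ rows. If in addition $\ln(1/\epsilon)\ll t+t\ln N/(\ln t)^2$, the best scheme with an unrestricted decoder that knows $t$ uses asymptotically half as many tests. The lower bounds hold for all matrices. They rest on a covering inequality for a fixed number of independent random sets, which remains effective far below the level $\epsilon=e^{-t}$ where the usual correlation argument stops.
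\end{abstract}
\maketitle

\section{Introduction}
A non-adaptive group testing scheme is an $M\times N$ binary matrix whose rows are tests and whose columns are items. An unknown set of $t$ items is defective, and one observes the Boolean OR of their columns. The aim is to recover the defective set with $M$ as small as possible. We assume $2\le t\le\sqrt N$ throughout.

If every defective set has to be recovered, then $\Omega(t^2\log N/\log t)$ tests are necessary \cite{DR,Rus,Fur}. Explicit disjunct matrices achieve $O(t^2\log N)$ \cite{PR}. If a small constant fraction of the sets may be missed, then $\Theta(t\log N)$ tests are necessary and sufficient \cite{Mal,CGHL}.

Mazumdar \cite{Maz} constructed \emph{almost disjunct} matrices from the minimum and average distance of a code, with the missed fraction $\epsilon$ as a parameter that can be exponentially small in $t$. For slowly vanishing $\epsilon$, random matrices are almost disjunct with about $t\ln N/(\ln2)^2$ rows when $t$ is large \cite{DVPS,JAS}. The Kautz--Singleton construction \cite{KS} attains the same order \cite{IKWO} and the same constant \cite{TS}, provided $t$ is not too small. Random coding bounds on the error exponent are given in \cite{DVPS}. This leaves the question of how many tests a prescribed $\epsilon$ really costs, and hence of how $t\log N$ turns into the nearly quadratic zero-error bound.

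The counting bound hardly depends on $\epsilon$. The standard way to go further is to make the items defective independently and apply Harris's inequality \cite{MT,Ald,CGHL}. In that model, however, the number of defectives exceeds $t$ with probability $e^{-O(t)}$, so the argument says nothing about smaller $\epsilon$. When $t=N^{o(1)}$ this leaves out nearly the whole range of $\ln(1/\epsilon)$, and it leaves out every positive error exponent for fixed $t$.

A related question is how unlikely it can be that a random subset of an $M$-set lies in the union of $t$ independent copies of itself \cite{AGG}. This probability is always at least $2^{-O(M/t)}$, up to a constant factor \cite{HMST}. For a uniform column of a matrix, though, one of the copies equals the first column with probability about $t/N$. Once $M\gg t\ln N$, this coincidence alone accounts for the bound, and it is not a decoding error.

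\subsection{Results}
Theorem~\ref{thm:order} states that every scheme with error $\epsilon\le1/2$ has
\[
M=\Omega\Big(\min\Big\{t\ln\frac N\epsilon,\ \frac{t^2\ln N}{\ln t}\Big\}\Big).
\]
An explicit construction matches this for all $\epsilon\ge N^{-t/\ln t}$. In particular, the order of the classical zero-error bound is already forced at $\epsilon=N^{-t/\ln t}$.

Theorem~\ref{thm:sharp} gives the leading constants when $\ln(1/\epsilon)\gg\ln N$. The optimal number of rows is asymptotic to
\[
\frac{t\ln(1/\epsilon)}{(\ln2)^2}\quad\text{for almost disjunct matrices, if }\ln\frac1\epsilon\ll\frac{t\ln N}{\ln t},
\]
\[
\frac{t\ln(1/\epsilon)}{2(\ln2)^2}\quad\text{for arbitrary decoders, if }\ln\frac1\epsilon\ll t+\frac{t\ln N}{(\ln t)^2}.
\]
Where both apply, the simple decoder of a disjunct matrix therefore costs a factor of two. The part of these ranges with $\ln(1/\epsilon)\ll t$ follows from the known Harris argument. Our contribution is the rest, which matters when $t=N^{o(1)}$. We do not determine the constants for $\ln(1/\epsilon)=O(\ln N)$, and we do not narrow the $\log t$ gap at $\epsilon=0$.

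Section~\ref{sec:def} gives the definitions and states the theorems, including the covering inequality. That inequality is proved in Section~\ref{sec:cover} and applied in Section~\ref{sec:lower}. Section~\ref{sec:constr} contains the matching constructions.

\section{Almost disjunct matrices and covered columns}\label{sec:def}
We identify a column with its support, and columns in different positions count as different. A set of columns \emph{covers} any subset of its union. Put
\[
\kappa=\ln2,\qquad \ell(u)=-\ln(1-e^{-u}).
\]
Entropy $H$ and mutual information $I$ are in nats, and $h$ is the binary entropy function.

\subsection{Definitions and main theorems}
The first two notions below are those of \cite{Maz}.

\begin{definition}
A matrix is \emph{type-1 $(t,\epsilon)$-disjunct} if at most an $\epsilon$ fraction of the $t$-sets of columns cover some other column. It is \emph{type-2 $(t,\epsilon)$-disjunct} if at most an $\epsilon$ fraction of the $(t+1)$-sets contain a column covered by the other $t$. It is a \emph{$(t,\epsilon)$-scheme} if some decoder recovers at least a $1-\epsilon$ fraction of the $t$-sets from their unions.
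\end{definition}

Let $M_1$, $M_2$ and $M_*$ be the least numbers of rows of such matrices with $N$ columns. Listing the covered columns is a decoder, so $M_*\le M_1$.

\begin{theorem}\label{thm:order}
There is an absolute constant $c>0$ such that, for $2\le t\le\sqrt N$ and $0<\epsilon\le1/2$, each $M\in\{M_1,M_2,M_*\}$ satisfies
\[
c\min\Big\{t\ln\frac N\epsilon,\ \frac{t^2\ln N}{\ln t}\Big\}\le M\le18t\Big\lceil3\ln\frac N\epsilon\Big\rceil .
\]
A matrix meeting the upper bound can be constructed deterministically in time polynomial in its size.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $t\to\infty$, $t\le\sqrt N$ and $\ln N=o(\ln(1/\epsilon))$.
\begin{enumerate}
\item[(a)] If $\ln(1/\epsilon)=o(t\ln N/\ln t)$, then $M_1$ and $M_2$ both equal $(1+o(1))\,t\ln(1/\epsilon)/\kappa^2$.
\item[(b)] If $\ln(1/\epsilon)=o(t+t\ln N/(\ln t)^2)$, then $M_*=(1+o(1))\,t\ln(1/\epsilon)/(2\kappa^2)$.
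\end{enumerate}
\end{theorem}

\subsection{Covered columns cause errors}
For a set $S$ of one or two columns, let $\pi(S)$ be the probability that a uniform $(t-1)$-set of the remaining columns covers every column of $S$. To bound $\pi(S)$ from below we may draw fewer columns, and we may draw with replacement.

\begin{proposition}\label{prop:error}
In a $(t,\epsilon)$-disjunct matrix of either type, $\epsilon\ge\pi(S)/N$ whenever $|S|=1$. In a $(t,\epsilon)$-scheme, $\epsilon\ge\pi(S)/N$ whenever $|S|=2$.
\end{proposition}
\begin{proof}
For $|S|=1$, the two types give $\epsilon\ge(1-t/N)\pi(S)$ and $\epsilon\ge(t+1)\pi(S)/N$, respectively. Let $S=\{x,x'\}$. If $D$ covers $S$, then $D\cup\{x\}$ and $D\cup\{x'\}$ have the same union, and one of them is decoded wrongly. Hence $\epsilon\ge\pi(S)\binom{N-2}{t-1}/\binom Nt\ge\pi(S)/N$.
\end{proof}

\subsection{A covering inequality}
Let $X$ be a random subset of a finite set $V$, and write $\mu(T)=\Pr(T\subseteq X)$. Assume $\mu(V)>0$ and define
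\[
G_\beta(V)=\sum_{T\subseteq V}\frac{\beta^{|T|}}{\mu(T)}\ \ge1 .
\]
This sum is small when the subsets of $V$ are popular. It is a weighted version of the count of own subsets used for cover-free families \cite{Rus,Fur}. If $V$ is a uniform column of a matrix and $\mu(T)$ is at least the fraction of columns containing $T$, then
\begin{equation}\label{eq:kraft}
\E\,G_\beta(V)\le\sum_T\beta^{|T|}=(1+\beta)^M .
\end{equation}

\begin{theorem}\label{thm:cover}
For all $\delta,\Omega>0$ there is $t_0$ such that the following holds for $t\ge t_0$ and all $V$ and $X$ as above. If $X_1,\dots,X_t$ are independent copies of $X$ and $\beta=(\kappa/t)^2$, then
\[
\E\exp\big(-\Omega\,|V\setminus(X_1\cup\dots\cup X_t)|\big)\ge e^{-\delta|V|}\,G_\beta(V)^{-t}.
\]
\end{theorem}

\emph{Remark:} The threshold $t_0$ does not depend on $|V|$. This is what allows probabilities far below $e^{-t}$.

\section{Proof of Theorem \ref{thm:cover}}\label{sec:cover}
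Write $w=|V|$ and $G=G_\beta(V)$. We construct a dependent sequence of at most $t$ sets. Let $\mathcal K$ be the relative entropy of its law with respect to independent copies of $X$, and let $R_{\rm end}$ be the part of $V$ that it leaves uncovered. By the Gibbs variational inequality it suffices to show that
\begin{equation}\label{eq:goal}
\mathcal K+\Omega\,\E|R_{\rm end}|\le t\ln G+\delta w .
\end{equation}
Each set will be conditioned to contain a sparse random sample of the uncovered elements. Planting of this kind is familiar from proofs of the spread lemma \cite{MNSZ}. Here the planting rates are controlled by a potential, which lets us avoid any assumption on what else the set happens to cover.

\subsection{The potential}
Set $b(\omega)=\omega$ for $0\le\omega\le\kappa$ and $b(\omega)=\kappa^2/\ell(\omega)$ for $\omega\ge\kappa$.

\begin{lemma}\label{lem:b}
The function $b$ is convex and $C^1$, and
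\[
b'\ge1,\qquad b(\omega)\ge\omega,\qquad b(\omega)^2\le\kappa^2b'(\omega)(e^\omega-1).
\]
Also, $u\,\ell(u)\le\kappa^2$ for all $u>0$.
\end{lemma}

We also need a standard energy-increment, or pinning, statement (compare \cite{Tao,Mon}).

\begin{lemma}\label{lem:pin}
Let $R$ be a random subset of $V$, let $\Lambda>0$ and $0<\gamma\le1$. There is a finite-valued random variable $U$, jointly distributed with $R$, such that $H(U)\le2w/\Lambda$ and
\[
\sum_{j\in V}\E\big|\Pr(j\in R\mid U,\Xi)-\Pr(j\in R\mid U)\big|\le\sqrt{w(\Lambda H(\Xi)+\gamma w)}
\]
for every finite-valued $\Xi$ jointly distributed with $(R,U)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:small}. Fix $\tau_0\in(0,1/4)$ and $\sigma>0$ with $4\tau_0^2b(\Omega)+\sigma\Omega^2\le\delta/2$. For $\tau\in[\tau_0,1]$ and $r\in[-1,1]$, let
\[
\phi(\tau,r)=\max_{\omega\ge0}\big(\omega r-\tau^2b(\omega)-\sigma\omega^2\big).
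\]
The maximizer $\omega=\omega(\tau,r)$ is unique, bounded and continuous. Hence $\phi$ is $C^1$, with $\partial_r\phi=\omega$ and $\partial_\tau\phi=-2\tau b(\omega)$. It is convex and nondecreasing in $r$, and
\begin{equation}\label{eq:ends}
\phi(1,1)=0,\qquad \phi(\tau,r)\ge\Omega r-\delta/2\quad\text{for }\tau\le2\tau_0 .
\end{equation}
If $\omega>0$, then $r\ge\tau^2b'(\omega)\ge\tau_0^2$, and we put $p=\kappa\sqrt{(e^\omega-1)/r}$. If $\omega=0$, we put $p=0$. In both cases $p$ is bounded, and Lemma~\ref{lem:b} gives
\begin{equation}\label{eq:rate}
pr\ge\tau b(\omega).
\end{equation}
In this section $C$ denotes constants depending only on $\tau_0$ and $\sigma$.

\subsection{The process}
We take $\eta_0<\tau_0$ small, then $\gamma$ small, and then $t$ large. Put $n=\lfloor\eta_0t\rfloor$ and $\eta=n/t$. The sets are generated in stages of $n$ sets each. Stage $s=1,2,\dots$ has parameter $\tau=1-(s-1)\eta$, and we stop as soon as $\tau<2\tau_0$.

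Let $R$ be the uncovered set at the start of stage $s$. Generate $U$ by Lemma~\ref{lem:pin} with $\Lambda=\gamma^{-s}$, and put $r_j=\Pr(j\in R\mid U)$. Let $\omega_j$ and $p_j$ be the values of $\omega$ and $p$ at $(\tau,r_j)$. At step $i$ of the stage, let $Z_i$ be the entire past, including $U$, and let $R_i\subseteq R$ be the currently uncovered set. The step has two parts.
\begin{enumerate}
\item Form $T_i$ by including each $j\in R_i$ independently with probability $p_j/t$.
\item Draw $X_i$ from the law of $X$ conditioned on $X\supseteq T_i$.
\end{enumerate}

Let $R',U',r'_j$ be the corresponding objects at the start of the next stage; we define them after the last stage as well. Let $P=\bigcup_iT_i$ be the set planted during the stage. Both $P$ and $R\setminus R'=\bigcup_i(X_i\cap R_i)$ are disjoint unions. Put
\[
\tilde r_j=\Pr(j\in R\mid U,U'),\qquad \Delta_j=\Pr(j\in R\setminus R'\mid U,U'),\qquad d=\E|R\setminus R'| .
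\]
We have $H(U')\le2\gamma^{s+1}w$ and $H(T_i)\le w\,h(C/t)$. For large $t$, Lemma~\ref{lem:pin} therefore gives
\begin{equation}\label{eq:stable}
\sum_j\E|\tilde r_j-r_j|\le2\sqrt\gamma\,w,\qquad
\sum_j\E\big|\Pr(j\in R\mid U,T_i)-r_j\big|\le2\sqrt\gamma\,w .
\end{equation}

\subsection{The cost of a stage}
Let $c_i$ be the expected relative entropy of the law of $X_i$ given $Z_i$ with respect to the law of $X$. By the chain rule and convexity, $\mathcal K$ is at most the sum of the $c_i$ over all stages. We have
\begin{align*}
c_i&=\E\ln\frac1{\mu(T_i)}-I(T_i;X_i\mid Z_i)\\
&\le\ln G+\E|T_i|\ln\frac{t^2}{\kappa^2}-H(T_i\mid U)-H(T_i\mid Z_i)+H(T_i\mid X_i,Z_i).
\end{align*}
The inequality is the Gibbs inequality for the sum $G$, applied conditionally on $U$. Since $h(u)\ge u\ln(e/u)-u^2$,
\[
H(T_i\mid Z_i)\ge\E\sum_{j\in T_i}\ln\frac{et}{p_j}-\frac{Cw}{t^2}.
\]

Next, order $V$ and let $T_i^{<j}$ be the part of $T_i$ preceding $j$. Put $\rho_j=\Pr(j\in R_i\mid U,T_i^{<j})$, so that $H(T_i\mid U)=\sum_j\E\,h(p_j\rho_j/t)$. When $p_j>0$ we have $\rho_j\ln(\rho_j/r_j)\le(\rho_j-r_j)_+/\tau_0^2$. Because $R_i\subseteq R$, the second part of \eqref{eq:stable} gives $\sum_j\E(\rho_j-r_j)_+\le2\sqrt\gamma w$. For large $t$ it follows that
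\[
H(T_i\mid U)\ge\E\sum_{j\in T_i}\ln\frac{et}{p_jr_j}-\frac{C\sqrt\gamma\,w}t .
\]
Summing over the stage and using $p_j^2r_j/\kappa^2=e^{\omega_j}-1$, we obtain
\begin{equation}\label{eq:cost}
\sum_ic_i\le n\ln G-2\E|P|+J+C\sqrt\gamma\,w,
\end{equation}
where
\[
J=\E\sum_{j\in P}\ln(e^{\omega_j}-1)+\sum_iH(T_i\mid X_i,Z_i).
\]

Every element of $R'$ was available for planting at all $n$ steps. By \eqref{eq:rate} and \eqref{eq:stable},
\begin{equation}\label{eq:planted}
\E|P|\ge\eta\,\E\sum_jp_j(\tilde r_j-\Delta_j)\ge\eta\tau\,\E\sum_jb(\omega_j)-C\eta d-C\sqrt\gamma\,w .
\end{equation}

To bound $J$, note that $\sum_iI(T_i;U'\mid X_i,Z_i)\le H(U')$ by the chain rule. At a total cost of $2\gamma w$ we may thus condition the entropies in $J$ on $U'$. Let $F=\{j:\Delta_j>\sqrt\eta\}$. We bound each entropy by a cross-entropy. The reference law puts each $j\in X_i\cap R_i$ in $T_i$ independently, with probability $1-e^{-\omega_j}$ if $j\notin F$ and with probability $\eta$ if $j\in F$.

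An element $j\notin F$ that is covered during the stage then contributes exactly $\omega_j$ to the bound on $J$, \emph{whether or not it was planted}. Hence
\begin{equation}\label{eq:J}
J\le\E\sum_{j\notin F}\omega_j\Delta_j+2\eta d+\Big(C+\ln\frac1\eta\Big)\E|P\cap F|+2\gamma w .
\end{equation}
Given $U$, the set $P$ is dominated by a random set that includes elements independently with probability $C\eta$. So $\E[e^{|P\cap F_0|}\mid U]\le e^{C\eta|F_0|}$ for each fixed set $F_0$. Conditioning on $U'$ and using Jensen's inequality, we get
\begin{equation}\label{eq:fast}
\E|P\cap F|\le H(U')+C\eta\,\E|F|\le2\gamma w+C\sqrt\eta\,d .
\end{equation}

\subsection{The change in potential}
By convexity, $\E\phi(\tau-\eta,r_j')\le\E\phi(\tau-\eta,\tilde r_j-\Delta_j)$. Write $\xi$ for quantities that tend to $0$ with $\eta_0$, uniformly in $\gamma,t,V$ and $X$. For $j\notin F$, uniform continuity of the gradient of $\phi$ gives
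\[
\phi(\tau-\eta,\tilde r_j-\Delta_j)-\phi(\tau,r_j)\le2\eta\tau b(\omega_j)-\omega_j\Delta_j+\xi\,(\eta+\Delta_j)+C|\tilde r_j-r_j| .
\]
For $j\in F$, monotonicity in $r$ bounds the same difference by $C\eta+C|\tilde r_j-r_j|$, and here $\eta\le\sqrt\eta\,\Delta_j$. When we add these bounds to \eqref{eq:cost}--\eqref{eq:fast}, the terms in $\omega_j\Delta_j$ cancel and the terms in $b(\omega_j)$ have nonpositive sum. What remains is
\[
\sum_ic_i+\E\sum_j\big(\phi(\tau-\eta,r'_j)-\phi(\tau,r_j)\big)\le n\ln G+\xi\,(\eta w+d)+C\sqrt\gamma\,w\ln\frac1\eta .
\]
There are at most $1/\eta$ stages, and their values of $d$ add up to at most $w$. Summing over the stages and using \eqref{eq:ends},
\[
\mathcal K+\Omega\,\E|R_{\rm end}|\le t\ln G+\Big(\frac\delta2+2\xi+\frac{C\sqrt\gamma}\eta\ln\frac1\eta\Big)w .
\]
This gives \eqref{eq:goal} when $\eta_0$ and then $\gamma$ are small enough. \qed

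\section{Lower bounds}\label{sec:lower}
\subsection{Preparations}
Matrices with few rows are handled by the Harris argument of \cite{MT,Ald,CGHL}.

\begin{lemma}\label{lem:harris}
Let $0<\delta\le1/10$ and $m\in\{1,2\}$. If $t$ is large in terms of $\delta$ and $M\le\delta^2t^2/4$, then some set $S$ of $m$ columns has
\[
\pi(S)\ge\frac12\exp\Big(-\frac{m\kappa^2M}{(1-\delta)^3t}\Big).
\]
\end{lemma}

Let $n(T)$ be the number of columns containing $T$. For $K>1$, call a column $x$ \emph{$K$-typical} if
\[
\sum_{T\subseteq x,\ |T|=s}\frac N{n(T)}\le\Big(\frac{eKM}s\Big)^s\qquad\text{for all }s\ge1 .
\]
The mean of the left side over $x$ is at most $\binom Ms$. By Markov's inequality, at most a fraction $1/(K-1)$ of the columns fail to be $K$-typical. The next lemma covers a set exactly, but with a crude constant.

\begin{lemma}\label{lem:crude}
Let $x$ be $K$-typical, and let $1\le k\le M$ be an integer with $(eKM/k)^k\le N/4$. Exclude at most two columns, and sample independently and uniformly from the others. For every $R\subseteq x$ and $0<\vartheta\le1$, the first $\lceil|R|/k\rceil$ samples cover $R$ with probability at least
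\[
(\vartheta^2/2)^{|R|}\exp\big(-2\vartheta\sqrt{2eKMk}\big).
\]
\end{lemma}

These two lemmas are proved in Appendix~\ref{app:crude}. For arbitrary decoders, the same samples must cover two columns. There is no analogue of \eqref{eq:kraft} to invoke here, since a subset of the union of two columns need not lie in any column. We overcome this by choosing two columns that are hard to tell apart from sparse samples.

\begin{lemma}\label{lem:twins}
Suppose the average column weight is at most $w$, where $eM/t\le w\le M$. Let $\mu$ be a positive function on sets of rows with $\mu(T)\ge n(T)/N$. Suppose that $f(T)=\beta^{|T|}/\mu(T)$ satisfies $f(T\cup\{j\})\le qf(T)$ for $j\notin T$. Then for $1\le L\le t/2$ there are jointly distributed uniform columns $x,x'$ with
\[
\E\ln G_\beta(x\cup x')\le2\beta M+2qw\Big(\sqrt{\frac2L}+\frac{qt}L\Big),
\]
\[
\Pr(x=x')\le\frac{4L^2(w/t)(\ln t)^2+\kappa}{\ln N}.
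\]
\end{lemma}

The proof is in Appendix~\ref{app:twins}. In Lemmas~\ref{lem:crude} and \ref{lem:twins} it suffices that the matrix has at most $M$ rows.

Finally, we reduce the column weights. Draw $n_0$ columns independently and delete the rows that they cover. If row $j$ has density $Q_j$, the expected average weight of the \emph{reduced matrix} is $\sum_jQ_j(1-Q_j)^{n_0}\le M/n_0$. With probability at least $1/2$ the average weight is thus at most $2M/n_0$, and we then call the draw \emph{light}.

Suppose that every light draw admits a set $S$ of $m\le2$ undrawn columns with the following property: $t-1-n_0$ further samples from outside $S$ cover $S$ in the reduced matrix with probability at least $P_0$. By the pigeonhole principle, some fixed $S$ then has
\begin{equation}\label{eq:reduce}
\pi(S)\ge P_0/(2N^2).
\end{equation}

\subsection{The order of growth}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:order} for $M_*$ and $M_1$]
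It suffices to treat $M_*$. The counting bound $2^M\ge\frac12\binom Nt$ gives $M=\Omega(t\ln N)$, which settles bounded $t$. Let $t$ be large and $M\le ct^2\ln N/\ln t$. We shall find a pair $S$ with
\begin{equation}\label{eq:order}
\ln(1/\pi(S))=O(M/t+\ln N).
\end{equation}
Proposition~\ref{prop:error} and the counting bound then give $t\ln(N/\epsilon)=O(M)$.

If $M\le t^2/400$, then Lemma~\ref{lem:harris} gives \eqref{eq:order}. Otherwise take a light draw with $n_0=\lfloor t/4\rfloor$. At least half of the reduced columns are $5$-typical and have weight at most $40M/t$. Choose two of them that were not drawn. Put $k=\lceil160M/t^2\rceil=O(M/t^2)$. Then $k\ln(5eM/k)=O(c\ln N)$, so Lemma~\ref{lem:crude} applies if $c$ is small. With $\vartheta=1$, it covers each of the two columns using at most $t/4+1$ samples, with probability $e^{-O(M/t)}$. Now \eqref{eq:reduce} gives \eqref{eq:order}.
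\end{proof}

\emph{A restriction for type 2.} The counting bound does not apply to type-2 matrices, which may have many repeated columns. The lower bound of Theorem~\ref{thm:order} must therefore be narrowed for $M_2$: we claim it only for $\epsilon\le N^{-C_0}$, where $C_0$ is an absolute constant. In that range, for large $t$, \eqref{eq:order} holds for a single column by the same proof, and its $O(\ln N)$ term is absorbed by $\ln(1/\epsilon)$. For bounded $t$ and $C_0\ge2$, two equal columns would force $\epsilon>N^{-2}$, so $M\ge\log_2N$, which suffices. The bounds for $M_1$ and $M_*$, the upper bound, and Theorem~\ref{thm:sharp} hold as stated.

\subsection{The constants}
\begin{proposition}\label{prop:sharp}
Let $m\in\{1,2\}$. Consider a sequence of matrices with $t\to\infty$, $t\le\sqrt N$ and $M=o(t^2+t^2\ln N/(\ln t)^m)$. Then there are sets $S$ of $m$ columns with
\[
\ln(1/\pi(S))\le(m\kappa^2+o(1))M/t+O(\ln N).
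\]
\end{proposition}

\begin{proof}
If $M=o(t^2)$, use Lemma~\ref{lem:harris}. Passing to subsequences, we may therefore assume that $M/t^2$ is bounded away from zero and that $M=o(t^2\ln N/(\ln t)^m)$. Put $B=M/t$, so that $t=O(B)$. Fix a small $\delta>0$ and put $K=20/\delta$. Next fix $\gamma$ small, then $\zeta$ small, and then $L$ large.

Take a light draw with $n_0=\lceil\delta t\rceil$, and work in the reduced matrix. Its average weight is at most $w=2M/n_0\le2B/\delta$. Put $t'=\lfloor(1-4\delta)t\rfloor$ and $\beta=(\kappa/t')^2$.

\emph{Choosing $S$.} Let $X$ be a uniform column. Let $W$ be an independent random set that contains each row independently with probability $\zeta/t$. Define $\mu(T)=\Pr(T\subseteq X\cup W)$. The hypotheses of Lemma~\ref{lem:twins} hold with $q=\beta t/\zeta$, and we have $qw\le2\beta M/(\delta\zeta)$ and $qt=O(1/\zeta)$.

Use \eqref{eq:kraft} if $m=1$ and Lemma~\ref{lem:twins} if $m=2$. We obtain $m$ random columns, each uniform, which are distinct with probability $1-o(1)$ and whose union $V$ satisfies $\E\ln G_\beta(V)\le(m+\delta)\beta M$. Since $\ln G_\beta\ge0$, with probability at least $\delta/2$ we have
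\begin{equation}\label{eq:good}
\ln G_\beta(V)\le(1+\delta)(m+\delta)\beta M .
\end{equation}
Except with probability $\delta/4+o(1)$, the columns are distinct, undrawn and $K$-typical, and $|V|\le Kw$. Fix an outcome $S$ with all these properties and \eqref{eq:good}.

\emph{Excluding $S$ from the samples.} Define $\mu'$ and $G'_\beta$ in the same way, with $X$ uniform outside $S$. Then
\[
\mu'(T)\ge\max\{\mu(T)-2/N,\ (\zeta/t)^{|T|}\}.
\]
Put $k_*=\ln N/(2\ln(t/\zeta))$, which tends to infinity. For $|T|\le k_*$ we get $\mu'(T)\ge(1-2/\sqrt N)\mu(T)$. The larger sets contribute at most
\[
\sum_{T\subseteq V,\ |T|>k_*}q^{|T|}\le\exp(eq|V|-k_*)=o(1)
\]
to $G'_\beta(V)$, because $q|V|=O(M/t^2)=o(k_*)$. Thus $G'_\beta(V)\le(1+o(1))G_\beta(V)$. As $t=O(B)$, it follows that $t'\ln G'_\beta(V)\le(m\kappa^2+O(\delta))B$.

\emph{Covering most of $V$.} Apply Theorem~\ref{thm:cover} to $t'$ copies of $(X\cup W)\cap V$, with $\Omega=3/\gamma$ and error parameter $\delta^2/(2K)$. This gives
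\[
\E\exp\Big(-\Omega\Big|V\setminus\bigcup_i(X_i\cup W_i)\Big|\Big)\ge P_1:=e^{-(m\kappa^2+O(\delta))B}\ge e^{-2B}.
\]
Outcomes that leave more than $\gamma B$ rows uncovered contribute at most $e^{-3B}$ to the left side. The sets $W_i$ together contain more than $\gamma B$ rows of $V$ with probability at most $(e\zeta|V|/(\gamma B))^{\gamma B}\le e^{-3B}$, by the choice of $\zeta$. With probability at least $P_1/2$, the columns $X_i$ alone therefore leave at most $2\gamma B$ rows of $V$ uncovered.

\emph{Covering the rest.} Apply Lemma~\ref{lem:crude} to the uncovered part of each column of $S$, with $k=\lceil M/t^2\rceil$ and $\vartheta=\gamma$. Its hypothesis holds because $k\ln(eKM/k)=o(\ln N)$. Each column needs at most $2\gamma t+1\le\delta t$ samples. Since $\sqrt{Mk}=O(B)$, each is covered with probability at least $e^{-\delta B}$ when $\gamma$ is small.

In all we have used fewer than $t$ samples. Now \eqref{eq:reduce} proves the proposition, as $\delta$ was arbitrary.
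\end{proof}

The lower bounds of Theorem~\ref{thm:sharp} follow, with $m=1$ in (a) and $m=2$ in (b). Indeed, if $M\le t\ln(1/\epsilon)/(m\kappa^2)$, then Propositions~\ref{prop:error} and \ref{prop:sharp} apply and give $(1-o(1))\ln(1/\epsilon)\le(m\kappa^2+o(1))M/t$.

\section{Construction}\label{sec:constr}
The upper bounds use standard tools. As in \cite{KS}, we turn $N$ words of length $n$ over $q$ symbols into a $qn\times N$ matrix by replacing each symbol with its indicator vector.

\subsection{An explicit matrix}
We use an exponential average in place of the average distance of \cite{Maz}, and we derandomize as in \cite{PR}. Let $q=18t$ and $n=\lceil3\ln(N/\epsilon)\rceil$. Write $a(x,y)$ for the number of positions where the words $x$ and $y$ agree. By the method of conditional expectations, choose $2N$ words symbol by symbol so that the mean of $2^{a(x,y)}-1$ over all pairs is at most $e^{n/q}-1$. Keep $N$ words whose individual means are at most twice this bound. For each kept $x$, the mean of $2^{a(x,y)}$ over the other kept words is then at most
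\[
1+6(e^{n/q}-1)\le e^{6n/q}.
\]
If $y_1,\dots,y_t$ cover $x$, then $\sum_ia(x,y_i)\ge n$. By the inequalities of Markov and Maclaurin, a uniform $t$-set of the other words covers $x$ with probability at most $2^{-n}e^{6nt/q}\le e^{-n/3}\le\epsilon/N$. A union bound shows that the matrix is $(t,\epsilon)$-disjunct of both types. This proves the upper bound in Theorem~\ref{thm:order}.

\subsection{Random codes attain the constants}
Let $q=\lceil t/\kappa\rceil$, and choose all symbols independently and uniformly. Assume $t\to\infty$ and $\ln N=o(n)$.

A given column is covered by $t$ given others with probability $(1/2+o(1))^n$. Some matrix is therefore $(t,N(1/2+o(1))^n)$-disjunct, of whichever type we wish. Taking $n=(1+o(1))\ln(1/\epsilon)/\kappa$ completes the proof of Theorem~\ref{thm:sharp}(a).

For (b), consider two $t$-sets with exactly $t-k$ common members. Let $P_k$ be the probability that they show the same set of symbols at one position. The expected fraction of $t$-sets that share their union with another $t$-set is at most $\sum_{k\ge1}N^{2k}P_k^n$. We always have $P_k\le(t/q)^k\le\kappa^k$. Since $\kappa^4<1/4$, the terms with $k\ge4$ total at most $4^{-n}$.

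For $k\le3$, the common members occupy a fraction of the alphabet that tends to $1/2$ in probability. With probability $1-o(1)$ the other $2k$ symbols are distinct, and then all of them must fall in the occupied part. So $P_k=4^{-k}+o(1)$, and the whole sum is at most $(1/4+o(1))^n$. Taking $n=(1+o(1))\ln(1/\epsilon)/(2\kappa)$ completes the proof of Theorem~\ref{thm:sharp}(b).

\medskip
\emph{Remark:} Fix $t$, let $N=2^{RM}$ with $M\to\infty$, and define the error exponent as $\limsup M^{-1}\log_2(1/\epsilon)$ for the best matrices, as in \cite{DVPS}. Proposition~\ref{prop:sharp} and the computation above determine its behavior as $t\to\infty$. For almost disjunct matrices it is $(\ln2+o(1))/t$ when $\ln t/t^2\ll R\ll1/t$. For arbitrary decoders it is $(2\ln2+o(1))/t$ when $(\ln t)^2/t^2\ll R\ll1/t$.

\section{Conclusion}
For $t\le\sqrt N$, the optimal number of tests has order $t\ln(N/\epsilon)$ from constant error all the way to the point where it meets the classical zero-error bound. In the ranges of Theorem~\ref{thm:sharp}, no matrix improves on a random code to first order, with either the cover decoder or the best decoder. Two questions remain: the exact coefficient of $\ln N$ when $\ln(1/\epsilon)=O(\ln N)$, and whether the range in Theorem~\ref{thm:sharp}(b) can be widened to that of part (a).

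\appendix
\section{Proofs of Lemmas \ref{lem:b} and \ref{lem:pin}}\label{app:small}
\begin{proof}[Proof of Lemma~\ref{lem:b}]
We have $\ell(\kappa)=\kappa$ and $\ell'(\omega)=-1/(e^\omega-1)$. For $\omega\ge\kappa$ this gives $b'=b^2/(\kappa^2(e^\omega-1))$, which equals $1$ at $\kappa$. On the same range,
\[
(\ln b')'=\frac{2/\ell(\omega)-e^\omega}{e^\omega-1}>0,
\]
because $e^\omega\ell(\omega)\le2\kappa<2$. So $b$ is $C^1$ and convex, with $b'\ge1$ and $b(\omega)\ge\omega$. On $(0,\kappa]$ the function $\omega^2/(e^\omega-1)$ increases to $\kappa^2$, which gives the bound on $b^2$ there. Finally, $b(u)\ge u$ says that $u\ell(u)\le\kappa^2$ for $u\ge\kappa$. The case $u<\kappa$ follows because $\ell(\ell(u))=u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Put $\mathcal E(U)=\sum_j\E[\Pr(j\in R\mid U)^2]\in[0,w]$. Choose $U$ so that $\mathcal E(U)-\Lambda H(U)$ is within $\gamma w$ of its supremum over all finite-valued variables jointly distributed with $R$. Comparison with a constant gives $H(U)\le2w/\Lambda$. Comparison with $(U,\Xi)$ gives $\mathcal E(U,\Xi)-\mathcal E(U)\le\Lambda H(\Xi)+\gamma w$. The left side is the sum of the mean squared differences of the conditional probabilities, so the Cauchy--Schwarz inequality finishes the proof.
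\end{proof}

\section{Proofs of Lemmas \ref{lem:harris} and \ref{lem:crude}}\label{app:crude}
\begin{proof}[Proof of Lemma~\ref{lem:harris}]
Write $n_j=n(\{j\})$. Call a column eligible if all its rows have $n_j>2/\delta$. At most $2M/\delta\le\delta N/2$ columns are ineligible. Put $p=(1-\delta)t/N$ and $c(x)=\sum_{j\in x}\ell((1-\delta)pn_j)$. By Lemma~\ref{lem:b}, $\sum_xc(x)\le\kappa^2M/((1-\delta)p)$. So there is a set $S$ of $m$ eligible columns with
\[
c(S):=\sum_{x\in S}c(x)\le\frac{m\kappa^2M}{(1-\delta)^3t}\le\frac{\delta^2t}3 .
\]
Select each other column independently with probability $p$. Every row $j$ of a column in $S$ lies in at least $(1-\delta)n_j$ other columns. By Harris's inequality \cite{Har}, increasing events in a product space are positively correlated, so $S$ is covered with probability at least $e^{-c(S)}$. By the Chernoff bound, at least $t$ columns are selected with probability at most $e^{-\delta^2t/2}\le\frac12e^{-c(S)}$. The lemma follows by monotonicity.
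\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Let $X$ be one sample, $\mu(T)=\Pr(T\subseteq X)$ and $a=\sqrt{2eKMk}$. Typicality gives $n(T)\ge4$ for all $T\subseteq x$ with $|T|\le k$, and hence $\mu(T)\ge n(T)/(2N)$. Let $r=|R|\ge1$, $s=\min\{k,r\}$ and $Y=|X\cap R|$. By the Cauchy--Schwarz inequality,
\[
\E\big[2^Y\mathbf 1_{Y\ge s}\big]\ge\sum_{T\subseteq R,\ |T|=s}\mu(T)\ge\frac{\binom rs^2}{2(eKM/s)^s}\ge\Big(\frac ra\Big)^{2s}.
\]
Put $\theta(r)=2^{-r}\prod_{i=1}^r\min\{1,i/a\}^2$. We show by induction on $r$ that the covering probability is at least $\theta(r)$. For $Y\ge s$ we have $\theta(r-Y)\ge2^{Y-s}\theta(r-s)$. So the probability is at least
\[
\E\big[\theta(r-Y)\mathbf 1_{Y\ge s}\big]\ge2^{-s}(r/a)^{2s}\theta(r-s)\ge\theta(r).
\]
Finally, with $l=\min\{r,\lfloor a\rfloor\}$ we have $\prod_{i\le r}\min\{1,i/a\}=l!/a^l\ge\vartheta^re^{-\vartheta a}$.
\end{proof}

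\section{Proof of Lemma \ref{lem:twins}}\label{app:twins}
Put $p=L/t$. A \emph{$p$-sample} of a set keeps each element independently with probability $p$. Define
\[
\Psi(A)=\ln\sum_{T\subseteq A}p^{-|T|}f(T).
\]
Adding an element to $A$ increases $\Psi$ by an amount between $0$ and $q/p$.

\emph{Sampling estimates $G_\beta$.} Let $Y$ be a $p$-sample of a fixed set $V$. Independently draw $T\subseteq V$ with probability $f(T)/G_\beta(V)$; then $\E|T|\le q|V|$. The law of $Y\cup T$ has density $e^\Psi/G_\beta(V)$ with respect to the law of $Y$. Relative entropy is nonnegative, so $\E\Psi(Y\cup T)\ge\ln G_\beta(V)$. Therefore
\begin{equation}\label{eq:sample}
\ln G_\beta(V)\le\E\Psi(Y)+q^2|V|/p .
\end{equation}

\emph{Choosing the pair.} Let $x$ be a uniform column, and let $A_1,A_2,\dots$ be $p$-samples of $x$ that are independent given $x$. Put $U_i=(A_1,\dots,A_{2i})$ and $Q^i_j=\Pr(j\in x\mid U_i)$. The quantity $\sum_j\E[Q_j^i\ln(1/Q^i_j)]$ is nonnegative. At $i=0$ it is at most $w\ln(eM/w)\le w\ln t$. From $i$ to $i+1$ it decreases by $\sum_j\E[Q^{i+1}_j\ln(Q_j^{i+1}/Q^i_j)]$. Fix $i\le L\ln t$ for which this decrease is at most $w/L$. Apply Pinsker's inequality to the conditional densities $Q_j^{i+1}/Q_j^i$, and then the Cauchy--Schwarz inequality. This gives
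\begin{equation}\label{eq:pinsker}
\sum_j\E|Q^{i+1}_j-Q^i_j|\le w\sqrt{2/L}.
\end{equation}
Write $U=U_i$. Draw $x'$ from the conditional law of $x$ given $U$, independently of everything else. We have
\[
H(U)\le2iM\,h(pw/M)\le4L^2(w/t)(\ln t)^2 ,
\]
so Fano's inequality gives the bound on $\Pr(x=x')$.

\emph{Comparing two columns with one.} Put $A=A_{2i+1}$ and $A''=A_{2i+2}$, and let $A'$ be a fresh $p$-sample of $x'$. Given $(U,A)$, the laws of $A'$ and $A''$ can be coupled one row at a time. Their conditional probabilities of including row $j$ are
\[
p\Pr(j\in x'\mid U,(A')^{<j})\qquad\text{and}\qquad p\Pr(j\in x\mid U,A,(A'')^{<j}).
\]
Each differs from $pQ^i_j$ by at most $p\,\E|Q_j^{i+1}-Q^i_j|$ in mean. For the first, this uses the fact that $(U,x',A')$ and $(U,x,A)$ have the same law. By \eqref{eq:pinsker}, the coupled sets differ in at most $2pw\sqrt{2/L}$ rows on average. Hence
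\[
\E\Psi(A\cup A')\le\E\Psi(A\cup A'')+2qw\sqrt{2/L}.
\]
By Jensen's inequality,
\[
\E\Psi(A\cup A'')\le\ln\sum_T2^{|T|}f(T)\frac{n(T)}N\le M\ln(1+2\beta)\le2\beta M .
\]
Given $x$ and $x'$, the set $A\cup A'$ dominates a $p$-sample of $x\cup x'$. Also $\E|x\cup x'|\le2w$. Applying \eqref{eq:sample} with $V=x\cup x'$ completes the proof. \qed

\end{document}
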